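# A HOMOGENEITY PROOF OF GLOBAL CONVERGENCE FOR A LINEAR COMPLEMENTARITY HOMOTOPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watson, Bixler, and Poore proved that their homotopy $\Psi_a$ leads to a solution of any linear complementarity problem with a strictly semimonotone matrix, from almost every sufficiently small positive starting point $a$. A shorter proof is given here. The homogeneity of the map replaces their four preparatory lemmas by one limiting argument, and the ordinary form of Sard's theorem replaces the parameterized one. For the same matrices the proof covers almost every starting point, of any size and sign. A separate elementary argument shows that, again for almost every starting point, the zero curve converges to a single solution, with no nondegeneracy assumption.

**Key words.** linear complementarity problem, probability-one homotopy, strictly semimonotone matrix, homogeneity, Sard's theorem

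**AMS(MOS) subject classifications.** 65H20, 90C33

## 1. Introduction.

Let $M$ be a real $n\times n$ matrix and $q$ a real $n$-vector. A vector $z$ solves the linear complementarity problem (LCP) $(q,M)$ if

$$z\geqq 0,\qquad w=Mz+q\geqq 0,\qquad w^tz=0,$$

or equivalently, if $\min\{z_i,w_i\}=0$ for every $i$.

Mangasarian [10] expressed these conditions as a smooth system of equations, and Watson [13] solved that system by the probability-one homotopy method of Chow, Mallet-Paret, and Yorke [1]. Watson, Bixler, and Poore [14] later compared several homotopies and found one, denoted $\Psi_a$, to be the best. Their main result [14, Thm. 6.5] says that if $M$ is strictly semimonotone, then a regular zero curve of $\Psi_a$ leads to a solution from almost every sufficiently small $a>0$. Other homotopies have been analyzed by Kojima, Megiddo, and Noma [8], Kojima, Megiddo, and Mizuno [7], Han [5], and Dutta, Das, and Jana [3]. For $\Psi_a$ itself, the proof in [14] is the only earlier one known to us.

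Most of that proof is spent in bounding the zero curve. The present paper uses the fact that $\Psi_a$ is positively homogeneous in $(a,q,z)$ jointly. Both $a$ and $q$ therefore disappear at infinity, and the equation that remains contradicts the definition of strict semimonotonicity. No estimate is needed, and neither is any restriction on the size or sign of $a$.

The individual devices are familiar. The outline of regularity, boundedness, and curve following is that of [1] and [14], and curves are obtained as regular level sets in [6]. The sign tests are those of [10] and [14], applied here to the limiting equation. Normalizing an unbounded sequence is standard in complementarity theory [2], and is used for a different homotopy in [3]. The contribution is to combine them so that the intermediate steps of [14] become unnecessary.

Section 2 collects the background and §3 recalls the theorem. The proof is in §4, §5 adds convergence to a single point, and §6 compares the two proofs.

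## 2. Preliminaries.

Write $E^n$ for real $n$-space and $E^{n\times n}$ for the real $n\times n$ matrices. Inequalities between vectors and the cube $a^3$ of a vector are taken componentwise. "Almost all" refers to Lebesgue measure.

A matrix $M$ is *strictly semimonotone* if every nonzero $x\geqq0$ has an index $k$ with $x_k>0$ and $(Mx)_k>0$. This class contains the other three classes named in the theorem of [14]. If $M$ is positive definite or *strictly copositive*, then $x^tMx>0$ for all nonzero $x\geqq0$, so some term $x_k(Mx)_k$ is positive.

For a *P-matrix*, one whose principal minors are all positive, the inclusion is due to Fiedler and Pták [4]. Indeed, suppose that a nonzero $x\geqq 0$ with support $J$ had no such index $k$. Then $(M_{JJ}+D)x_J=0$ for some nonnegative diagonal matrix $D$. But expansion in principal minors gives $\det(M_{JJ}+D)\geqq\det M_{JJ}>0$.

Besides the implicit function theorem, §4 uses two classical results.

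**LEMMA 2.1** (Sard [12]). *Let $U\subset E^{n+1}$ be open and let $G:U\to E^n$ be $C^2$. Then almost every $b\in E^n$ is a regular value of $G$; that is, $DG$ has rank $n$ at every point of $G^{-1}(b)$.*

**LEMMA 2.2** (see [9, Chap. 5], [11, Appendix]). *A connected one-dimensional manifold, possibly with boundary, is homeomorphic to a circle or an interval. In particular, if it has exactly one boundary point, it is homeomorphic to $[0,\infty)$.*

## 3. The 1989 homotopy.

Mangasarian's cubic function

$$\varphi(u,v)=u^3+v^3-|u-v|^3$$

is $C^2$ and satisfies $\varphi(tu,tv)=t^3\varphi(u,v)$ for $t>0$. With $m=\min\{u,v\}$ and $d=|u-v|$, it is the sum of $m^3$ and $(d+m)^3-d^3$, each of which has the sign of $m$. Hence

$$\operatorname{sign}\varphi(u,v)=\operatorname{sign}\min\{u,v\}. \tag{3.1}$$

After its terms are regrouped, the map of [14, §6] has components

$$\Psi_a(\lambda,z)_i=\lambda\,\varphi\big(z_i,(Mz+q)_i\big)+(1-\lambda)\big(z_i^3-a_i^3\big),\qquad i=1,\dots,n. \tag{3.2}$$

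Its only zero at $\lambda=0$ is $z=a$. By (3.1), its zeros at $\lambda=1$ are exactly the solutions of $(q,M)$. As in [14], zero curves are taken in $0\leqq\lambda<1$, so put

$$Z_a=\{(\lambda,z)\in[0,1)\times E^n : \Psi_a(\lambda,z)=0\}.$$

The result to be proved is the following.

**THEOREM 3.1** (Watson, Bixler, and Poore [14, Thm. 6.5]). *Suppose that $q\in E^n$ and that $M\in E^{n\times n}$ is positive definite, a P-matrix, strictly copositive, or strictly semimonotone. For some $\delta>0$ and almost all $a>0$ with $\|a\|_\infty<\delta$, a zero curve of $\Psi_a$ starts at $(0,a)$ and reaches a point $(1,\bar z)$ with $\bar z$ a solution of $(q,M)$, and $D\Psi_a$ has rank $n$ along this curve.*

The argument in [14] produces $(1,\bar z)$ as an accumulation point of the curve (cf. [14, Lemma 2.3]). Theorem 4.2 gives this conclusion. Theorem 5.1 shows that "reaches" may also be read as "converges to."

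## 4. Homogeneity and global convergence.

The hypothesis on $M$ enters only through the following lemma.

**LEMMA 4.1.** *If $M$ is strictly semimonotone, then $Z_a$ is bounded for all $a,q\in E^n$.*

*Proof.* Otherwise there are points $(\lambda_j,z^{(j)})\in Z_a$ with $\|z^{(j)}\|\to\infty$. Pass to a subsequence along which $\lambda_j\to\lambda\in[0,1]$ and $z^{(j)}/\|z^{(j)}\|\to x\ne0$. Dividing (3.2) by $\|z^{(j)}\|^3$ and taking the limit gives

$$\lambda\,\varphi\big(x_i,(Mx)_i\big)+(1-\lambda)\,x_i^3=0,\qquad i=1,\dots,n.$$

If some $x_i<0$, then by (3.1) the left side is a convex combination of two negative numbers, which is impossible. So $x\geqq0$, and there is an index $k$ with $x_k>0$ and $(Mx)_k>0$. For $i=k$ the left side is a convex combination of two positive numbers, a contradiction. □

**THEOREM 4.2.** *Let $M\in E^{n\times n}$ be strictly semimonotone and let $q\in E^n$. For almost all $a\in E^n$, the component $\gamma$ of $Z_a$ containing $(0,a)$ is a $C^2$ curve along which $D\Psi_a$ has rank $n$. It is the homeomorphic image of $[0,\infty)$ under a map $s\mapsto(\lambda(s),z(s))$ starting at $(0,a)$. As $s\to\infty$, $\lambda(s)\to1$, $z(s)$ has an accumulation point, and every such point solves $(q,M)$.*

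*Proof.* For $\lambda<1$ we have $\Psi_a=(1-\lambda)(G-a^3)$, where

$$G(\lambda,z)_i=z_i^3+\frac{\lambda}{1-\lambda}\,\varphi\big(z_i,(Mz+q)_i\big) \tag{4.1}$$

does not involve $a$. Cubing is a diffeomorphism off the coordinate hyperplanes. So by Lemma 2.1, for almost all $a$, no $a_i$ vanishes and $a^3$ is a regular value of $G$. Fix such an $a$.

Then $D\Psi_a=(1-\lambda)DG$ has rank $n$ on $Z_a$, and $D_z\Psi_a(0,a)=3\operatorname{diag}(a_i^2)$ is invertible. By the implicit function theorem, $Z_a$ is a one-dimensional $C^2$ manifold whose only boundary point is $(0,a)$. Lemma 2.2 gives the homeomorphism of $[0,\infty)$ onto $\gamma$.

For each $c<1$, the set $\gamma\cap\{\lambda\leqq c\}$ is closed, and by Lemma 4.1 it is bounded. It therefore corresponds to a compact set of parameters $s$, which shows that $\lambda(s)\to1$. Being bounded, $z(s)$ has an accumulation point. Every such point $\bar z$ satisfies $\Psi_a(1,\bar z)=0$ by continuity, and so solves $(q,M)$. □

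All four matrix classes in Theorem 3.1 are strictly semimonotone (§2), so that theorem follows, with any $\delta>0$.

The words "almost all" cannot be dropped, even for small positive $a$. Consider

$$M=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad q=\begin{pmatrix}-3\\-3\end{pmatrix},\qquad a=\begin{pmatrix}\alpha\\ \alpha\end{pmatrix},\quad\alpha>0.$$

Suppose that $D\Psi_a$ had rank 2 on $\gamma$, so that the last two paragraphs of the proof apply to $\gamma$. Interchanging $z_1$ and $z_2$ preserves $\gamma$, its initial point, and arc length, so $z_1=z_2$ on $\gamma$. The curve must then tend to $\lambda=1$, $z=(1,1)^t$, the only solution with equal components. Where $z_1=z_2$, the first row of $D\Psi_a$ minus the second has the form $(0,h,-h)$. Since $h=3\alpha^2$ at the start and $h\to-3$, the two rows agree somewhere on $\gamma$, a contradiction.

## 5. Convergence to a single solution.

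A degenerate LCP can have a continuum of solutions, so boundedness alone does not force $z(s)$ to converge. The idea of obtaining convergence from the algebraic nature of an LCP trajectory is not new; see [8]. Here it is enough to know that any $n+2$ rational functions of $n+1$ variables satisfy a nontrivial polynomial relation, because the field of such functions has transcendence degree $n+1$.

**THEOREM 5.1.** *Let $M\in E^{n\times n}$ be strictly semimonotone and let $q\in E^n$. For almost all $a\in E^n$, the curve of Theorem 4.2 converges to a single point $(1,\bar z)$, and $\bar z$ solves $(q,M)$.*

*Proof.* Fix $i$. At each point, the map $G$ of (4.1) agrees with one of the $2^n$ rational maps $G^\sigma$ obtained by choosing signs for the absolute values. For each $\sigma$, the functions $\lambda,z_i,G^\sigma_1,\dots,G^\sigma_n$ satisfy a nontrivial polynomial relation. The product of these relations is a nonzero polynomial $P$ with

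$$P\big(\lambda,z_i,G(\lambda,z)\big)=0\qquad\text{for all }\lambda<1,\ z\in E^n.$$

Regard $P(\lambda,u,a^3)$ as a polynomial in $(\lambda,u)$. Some coefficient is a nonzero polynomial in $a$, and so vanishes only on a null set. For $a$ outside that set we may write

$$P(\lambda,u,a^3)=(1-\lambda)^k\,p(\lambda,u),$$

where $k\geqq0$ and $p$ is a polynomial with $p(1,\cdot)\not\equiv0$. Since $G=a^3$ and $\lambda<1$ on $\gamma$, we have $p(\lambda(s),z_i(s))=0$ for all $s$.

Any number $u$ strictly between $\liminf z_i(s)$ and $\limsup z_i(s)$ equals $z_i(s)$ for arbitrarily large $s$, and hence satisfies $p(1,u)=0$. As $p(1,\cdot)$ has finitely many roots, the bounded function $z_i(s)$ converges. Apply this to $i=1,\dots,n$. The limit solves $(q,M)$ by Theorem 4.2. □

## 6. Conclusion.

The proof in [14] bounds the curve in four steps, Lemmas 6.1–6.4 there. It shows that the zeros are nonnegative, derives a growth estimate from a minimax constant of $M$, finds a cylinder $\|z\|_\infty=r$ free of zeros when $a=0$, and transfers that cylinder to nearby $a$ by a separation argument. The last step is the source of $\delta$. A minimax constant of the same kind underlies the later bound in [5] for another homotopy.

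Lemma 4.1 replaces all four steps by one passage to the limit, with no constants to choose and no perturbation in $a$. Solving the equations for $a^3$ removes the transversality check and the parameterized Sard theorem. The shorter proof also gives more: for strictly semimonotone $M$, the homotopy leads to a solution from almost every point of $E^n$.
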